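# Measuring Skills for Task Adaptation: Skill Ladders, a Quasi-Polynomial Barrier, and an Optimal Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised skill learning scores a set of skills by one number, in the hope that a higher score means better preparation for downstream tasks. Yang et al. (2024) asked which metrics measure this preparation. We determine how well any metric can do so. We require only that a skill set score higher when it is at least as good on every task and better by a fixed margin on some task. With $n$ states and $n$ skills, every such metric needs $n^{\Omega(\log n)}$ samples, although polynomially many suffice to compare two given sets. Moreover, every bounded objective has a solution within $n^{-\Omega(\log n)}$ of its optimum that almost completely fails some task. We construct a metric, GSEP, that matches both bounds up to the constant in the exponent, for every transport cost. The reason is geometric: the longest well-separated nested sequence of polytopes with $K$ vertices has length $K^{\Theta(\log K)}$. Learning skills one at a time avoids the barrier. Precision $\Theta(1/\log n)$ per skill is then necessary and sufficient.

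## 1 Introduction

Unsupervised reinforcement learning trains skills before any reward is known. Most methods choose a score for the state distributions of the skills and maximize it. The standard score is the mutual information $I(S;Z)$ between states and skills.

Eysenbach et al. (2022) observed that every task has an optimal solution at a vertex of the polytope of feasible state distributions. They proved that mutual information can miss most of these vertices. Yang et al. (2024) then asked which properties of skills matter for adaptation, and which metrics capture them. They introduced the metrics LSEPIN and WSEP, and an iterative algorithm, PWSEP, that finds every vertex when each round is solved exactly. They also found that a higher WSEP can mean a higher adaptation cost, and that summing PWSEP's projected distances does not give a valid metric.

These findings leave open whether a better formula would work. We show that the difficulty applies to every formula, and we determine its size. Our contributions are the following.

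1. We prove that a set of $K$ skills can be improved by a fixed margin, without getting worse on any task, $K^{\Theta(\log K)}$ times.
2. We deduce that no metric ranks skill sets correctly from polynomially many samples, and that no bounded objective guarantees adaptation at polynomial precision.
3. We construct **G**raded **SEP**arability (GSEP), a metric that attains these limits.
4. We show that iterative learning needs only logarithmic precision, once an informativeness term is added to PWSEP.

Appendix A summarizes the bounds and Appendix B discusses their scope. Appendices C to G contain the proofs.

## 2 Preliminaries

We consider reward-free MDPs with a finite state space $\mathcal S$ of size $n\ge2$ and discount $\gamma\in(0,1)$. We identify a skill with its discounted state distribution. The feasible distributions form a polytope $\mathcal C$ in the simplex $\Delta(\mathcal S)$. A *skill set* $\mathcal Z$ is a list of such distributions, with repetitions allowed. Logarithms are natural.

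### 2.1 Wasserstein distance and downstream tasks

Fix a transport cost, that is, a metric on $\mathcal S$ of diameter at most 1. Let $W$ be its 1-Wasserstein distance. Then $W\le \mathrm{TV}$, the total variation distance. Equality holds for the *unit cost*, which puts distinct states at distance 1.

A *task* is a 1-Lipschitz reward $r:\mathcal S\to\mathbb R$. For the unit cost, the tasks are all rewards with values in $[0,1]$, up to an additive constant. The value of a skill set is $\operatorname{val}_{\mathcal Z}(r)=\max_{p\in\mathcal Z}\langle p,r\rangle$.

### 2.2 Geometry of adaptation

The *regret* of $\mathcal Z$ is
$$\operatorname{Reg}_{\mathcal C}(\mathcal Z)=\max_r\big[\operatorname{val}_{\mathcal C}(r)-\operatorname{val}_{\mathcal Z}(r)\big]=\max_{p\in\mathcal C}W(p,\operatorname{conv}\mathcal Z).\tag{1}$$
The second equality follows from Kantorovich duality and the minimax theorem. Each round of PWSEP adds a skill that attains the last maximum.

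The worst-case adaptation cost of Yang et al., taken over the vertices $v$ of $\mathcal C$, is
$$\mathrm{WAC}(\mathcal Z)=\max_v\min_{p\in\mathcal Z}D_{\rm KL}(p\,\|\,v).$$
By (1) and Pinsker's inequality, $\mathrm{WAC}\ge2\operatorname{Reg}^2$. Our lower bounds on regret therefore also apply to WAC.

Our examples use *one-step MDPs*. Let $P$ be a finite list of distributions on a set $\Omega$. The MDP $\mathcal M[P]$ starts at a state $s_0\notin\Omega$. Action $p\in P$ leads to an absorbing state drawn from $p$. Its polytope consists of the distributions
$$\bar p=(1-\gamma)\mathbf e_{s_0}+\gamma p,\qquad p\in\operatorname{conv}P,$$
where $\mathbf e_s$ is the point mass at $s$. The map $p\mapsto\bar p$ multiplies distances and value gaps by $\gamma$.

## 3 Theoretical results

Informally, the argument has three steps.

1. There are quasi-polynomially long sequences of small skill sets, each clearly better than the last.
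2. A single number must separate all these improvements, so it needs quasi-polynomial precision.
3. Combining separability with informativeness shows that no greater precision is needed.

### 3.1 How to judge a skill metric

Two skill sets may be good at different tasks. We constrain a metric only when there is no such trade-off.

**Definition 3.1 (Dominance).** For $\delta\in(0,1)$, write $\mathcal Z\prec_\delta\mathcal Z'$ if $\operatorname{val}_{\mathcal Z'}(r)\ge\operatorname{val}_{\mathcal Z}(r)$ for every task, with a gap of at least $\delta$ for some task. Equivalently, $\operatorname{conv}\mathcal Z\subseteq\operatorname{conv}\mathcal Z'$ and $\operatorname{Reg}_{\operatorname{conv}\mathcal Z'}(\mathcal Z)\ge\delta$.

A metric may depend on $\mathcal S$, the transport cost, $K$, $\gamma$ and $\delta$. It sees the dynamics only through the skills that it scores. The next two definitions quantify over all pairs of $K$-skill sets that are feasible in a common MDP.

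**Definition 3.2 (Resolution).** A metric $F$ with values in $[0,1]$ has *resolution* $\sigma$ if $\mathcal Z\prec_\delta\mathcal Z'$ implies $F(\mathcal Z')\ge F(\mathcal Z)+\sigma$.

Resolution depends on the scale of the score. The following notion does not.

**Definition 3.3 (Faithful sampled metric).** An *$N$-sample metric* is a randomized procedure that draws at most $N$ states from the skills of a set and outputs a real number. It may choose adaptively which skill to sample. It is *faithful* if, whenever $\mathcal Z\prec_\delta\mathcal Z'$, independent runs give $\mathcal Z'$ the strictly higher score with probability at least $0.9$.

### 3.2 How often a skill set can improve

**Definition 3.4 (Ladder).** A *$(K,\delta)$-ladder* of length $T$ is a sequence $\mathcal Z_1\prec_\delta\cdots\prec_\delta\mathcal Z_T$ of lists of at most $K$ distributions.

**Theorem 3.1.** *Let $K\ge2$. For every finite state space and transport cost, a $(K,\delta)$-ladder has length at most*
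$$1+(K+1)^{553\,\delta^{-3}\log K}.$$
*Conversely, for every prime $q$ and integer $d\ge1$, there is a $(q^{3d},1-1/q)$-ladder of length $q^{d^2}$ on $q^{2d}$ states with unit cost. For each fixed $\delta\in(0,1)$, the longest ladder therefore has length $K^{\Theta(\log K)}$.*

The construction uses uniform distributions on cosets of subspaces. The cosets of one subspace can be mixed to reproduce the cosets of every larger subspace. A few skills can therefore replace many earlier ones without losing on any task, which frees room for further improvements. Appendix C gives the proof.

### 3.3 How ladders limit every metric

**Theorem 3.2.** *Fix $0<\delta<\gamma<1$. There is $\kappa>0$ such that the following hold for all large $n$, on $n$ states with unit cost.*

*(a) Every faithful sampled metric for $n$ skills uses at least $n^{\kappa\log n}$ samples.*

*(b) No metric for $n$ skills has resolution above $n^{-\kappa\log n}$.*

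*(c) Fix any skill budget, finite or infinite, and any objective $F\in[0,1]$ of the skills and their prior. There is an MDP with at most $n$ actions and at most $n$ vertices in which some skill set has regret at least $\delta$, although its score is within $n^{-\kappa\log n}$ of the best feasible score.*

Part (c) covers $I(S;Z)/\log n$, LSEPIN and normalized WSEP, as well as every combination of them. In the MDP that it provides, $n$ skills solve every task exactly. The proof is in Appendix D.

**Remark 3.2.1.** Two sets, one of which dominates the other, can be ordered from polynomially many samples. Estimate each skill to accuracy $\delta/8$ and compute (1) in both directions. The cost in (a) comes from summarizing each set separately by one number.

### 3.4 Skill learning at the optimal precision

Throughout this subsection, let $\beta=\delta/10$ and $\theta=2\beta^3/\log n$.

#### 3.4.1 An iterative objective

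Let $\upsilon$ be the uniform distribution on $\mathcal S$. Define the *informativeness* of a skill $p$ by
$$J(p)=\min_{y\in\Delta(\mathcal S)}\Big\{W(p,y)+\frac{\beta}{\log n}D_{\rm KL}(y\,\|\,\upsilon)\Big\}.$$
This is a version of negative entropy that is stable under transport. Given earlier skills $Q$, the *informative PWSEP* objective is
$$G(p\mid Q)=W(p,\operatorname{conv}Q)+J(p),$$
with the convention $W(p,\emptyset)=1$. Write $x_{<i}=(x_1,\dots,x_{i-1})$.

**Theorem 3.3.** *(a) Let $\mathcal C\subseteq\Delta(\mathcal S)$ be a polytope in which some $K$ points have regret at most $\varepsilon$. Suppose that $x_1,\dots,x_K\in\mathcal C$ satisfy*
$$G(x_i\mid x_{<i})\ge\max_{p\in\mathcal C}G(p\mid x_{<i})-\tau\qquad\text{for all } i,$$
*where $\tau+2\varepsilon\le\theta$. Then $\operatorname{Reg}_{\mathcal C}(x_1,\dots,x_K)\le0.8\,\delta$.*

*(b) Let $K=3^d$ and $n=K+1$, with unit cost. For every first-round objective $G_1:\Delta(\mathcal S)\to[0,1]$, there is an MDP with $K$ vertices and a skill $x_1$ within $2/d$ of the optimum of $G_1$, such that every $K$-skill set containing $x_1$ has regret at least $\gamma/4$.*

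For fixed $\delta<\gamma/4$, approximate vertex discovery in $K$ rounds thus requires precision of order exactly $1/\log n$. Appendix E gives the proof.

**Remark 3.3.1.** The term $J$ is essential. If the rounds of plain PWSEP are solved only to precision about $n^{-1/4}$, it can add $\exp(n^{1/4})$ skills and still have regret close to $\gamma$. This happens in an MDP with fewer than $n$ vertices (Appendix E.3).

#### 3.4.2 An optimal metric

We turn the iterative objective into one number by grading its rounds. Let $L=\lfloor(1+\beta)/\theta\rfloor+2$. For a tuple $x=(x_1,\dots,x_K)$ and an offset $u\in[0,1]$, define the grades
$$\ell_i^u(x)=\Big\lfloor u+\theta^{-1}\min_{j\le i}G(x_j\mid x_{<j})\Big\rfloor\in\{0,\dots,L-1\}.$$

**Definition 3.5 (Graded separability).**
$$\mathrm{GSEP}(\mathcal Z)=\int_0^1\ \max_{x\in(\operatorname{conv}\mathcal Z)^K}\ \sum_{i=1}^K(K+1)^{\ell_i^u(x)-L}\,du\ \in[0,1].$$

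**Theorem 3.4.** *Let $\sigma=(K+1)^{-L}$, so that $\sigma\ge(K+1)^{-553\,\delta^{-3}\log n}$. For every transport cost and all lists of $K$ distributions:*

*(a) If $\mathcal Z\prec_\delta\mathcal Z'$, then $\mathrm{GSEP}(\mathcal Z')\ge\mathrm{GSEP}(\mathcal Z)+\sigma$.*

*(b) Moving each skill by at most $\rho$ in $W$ changes GSEP by at most $3\rho/\theta$.*

*(c) GSEP of the empirical distributions is faithful with $\lceil3600K^2n/(\theta\sigma)^2\rceil$ samples per skill.*

The proof is in Appendix F. Suppose that $\mathcal C$ has at most $K$ vertices, and apply (a) with $\mathcal Z'$ equal to the vertex set. Every skill set whose GSEP is less than $\sigma$ below the optimum then has regret below $\delta$. Together with Theorem 3.2, this gives our main conclusion.

**Corollary 3.4.1.** *Fix $0<\delta<\gamma<1$. Consider $n$ skills on $n$ states, with rewards in $[0,1]$. The least sample size of a faithful metric is $n^{\Theta(\log n)}$, and the best resolution is $n^{-\Theta(\log n)}$. The largest optimization error at which an objective in $[0,1]$ can guarantee regret below $\delta$, in all MDPs with at most $n$ vertices, is also $n^{-\Theta(\log n)}$.*

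**Remark 3.4.1.** The obvious alternative to GSEP is a benchmark $\mathbb E_{r\sim\nu}\operatorname{val}_{\mathcal Z}(r)$. For every distribution $\nu$ on rewards in $[0,1]$, its resolution is at most $2^{-\Omega(n)}$ when $K=n^2$ and $\delta=\gamma/2$ (Appendix F.2). GSEP has resolution $n^{-O(\log n)}$ in the same setting.

### 3.5 Why we measure regret

Our positive results concern regret. For WAC, even exact optimization with exponentially many skills is insufficient.

**Theorem 3.5.** *Let $0<\varepsilon\le1/2$, and let $m,M$ be positive integers with $M<e^{m/8}$. Let $F$ be any real objective for $M$ skills on $2m+M+2$ states that attains its maximum in every MDP. There is an MDP in which $2m+1$ skills achieve $\mathrm{WAC}\le\varepsilon$, while an exact maximizer of $F$ has $\mathrm{WAC}\ge\gamma^2/128$.*

The reason is that WAC charges in full for a vertex that barely protrudes from the rest of the polytope. Appendix G gives the proof.

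## 4 Related Work

Eysenbach et al. (2022) and Yang et al. (2024) identify failures of particular objectives. Ji et al. (2026) show that empowerment gives a lower bound on adaptation for isotropic random rewards, but that this can fail for anisotropic rewards or continuous states. Mutti et al. (2022) study the computational difficulty of choosing representative policies. Our lower bounds cover all metrics and allow unlimited computation. We know of no earlier bound of this kind, and no earlier version of Theorem 3.1.

Inclusion of convex hulls is the input-degradedness order on channels of Nasser (2017), who also studies the corresponding Hausdorff distance. Theorem 3.1 determines the length of separated chains in this order. Representing a partial order by a strictly increasing function is a classical problem (Peleg, 1970), and resolution is a quantitative form of it. The median argument in Appendix D is the familiar $3/4$ bound for nontransitive dice (Usiskin, 1964).

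Blum et al. (2016) analyze the Euclidean counterpart of PWSEP. They obtain error $O(\varepsilon^{1/3})$ with $O(K\varepsilon^{-2/3})$ points. We follow their idea of charging greedy steps to the points of an optimal set. Using strong convexity to force approximate maximizers near vertices is standard in separable matrix factorization (Gillis and Vavasis, 2014). The function $J$ supplies this property for every transport cost.

## 5 Conclusion

A single number can measure how well skills prepare an agent for downstream tasks, but it needs quasi-polynomial precision and quasi-polynomially many samples. Comparing two skill sets, or improving one a skill at a time, is much cheaper in these respects. The iterative form of PWSEP therefore has an advantage that no one-shot score can reproduce.

Our bounds are worst-case, and we do not claim that GSEP or the maximizers of $G$ can be computed efficiently. The optimal dependence of the exponents on $\delta$ remains open.

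## References

- A. Blum, S. Har-Peled, B. Raichel. Sparse approximation via generating point sets. *SODA*, 2016.
- B. Eysenbach, R. Salakhutdinov, S. Levine. The information geometry of unsupervised reinforcement learning. *ICLR*, 2022.
- N. Gillis, S. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE TPAMI*, 2014.
- C. Ji, V. Myers, S. Levine, B. Eysenbach. The geometry of empowerment. arXiv:2610.07796, 2026.
- M. Mutti, S. Del Col, M. Restelli. Reward-free policy space compression for reinforcement learning. *AISTATS*, 2022.
- R. Nasser. On the input-degradedness and input-equivalence between channels. arXiv:1702.00727, 2017.
- B. Peleg. Utility functions for partially ordered topological spaces. *Econometrica*, 1970.
- Z. Usiskin. Max-min probabilities in the voting paradox. *Annals of Mathematical Statistics*, 1964.
- Y. Yang, T. Zhou, Q. He, L. Han, M. Pechenizkiy, M. Fang. Task adaptation from skills: Information geometry, disentanglement, and new objectives for unsupervised reinforcement learning. *ICLR*, 2024. arXiv:2506.10629.

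## A Summary of the bounds

Here $\gamma$ and $\delta<\gamma/4$ are fixed, and there are $n$ states and about $n$ skills.

| Quantity | Optimal value | Attained by |
|---|---|---|
| Samples for a faithful metric | $n^{\Theta(\log n)}$ | GSEP |
| Resolution of a metric | $n^{-\Theta(\log n)}$ | GSEP |
| Error tolerated by a one-shot objective | $n^{-\Theta(\log n)}$ | GSEP |
| Error tolerated per round by an iterative objective | $\Theta(1/\log n)$ | Informative PWSEP |

## B Frequently asked questions

**Do trajectories help?** No. In a one-step MDP, the state distribution determines the law of the state trajectory. The proof of Theorem 3.2 applies unchanged to metrics and objectives based on state trajectories.

**Can an objective use actions?** Theorem 3.2(c) still holds if we drop its bound on the number of actions. In Appendix D, replace $\mathcal M[P_t]$ by $\mathcal M[P_1\cup\dots\cup P_t]$. The polytope is the same, and every policy now carries over to the next MDP.

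**What is excluded?** A score with access to the full transition model can evaluate regret directly. Theorem 3.2 concerns scores computed from the behavior of the skills.

## C Proof of Theorem 3.1

### C.1 Lower bound

Let $\Omega=\mathbb F_q^d\times\mathbb F_q^d$, and let $b_1,\dots,b_d$ be a basis of $\mathbb F_q^d$. A *word* is a sequence $w=(a_1,\dots,a_k)$ of vectors in $\mathbb F_q^d$, with $0\le k\le d$. It is *full* if $k=d$. Put
$$E_w=\operatorname{span}\{(b_i,a_i):i\le k\}.$$
Let $P(w)$ be the list of uniform distributions on the $q^{2d-k}$ cosets of $E_w$. We use two facts.

**(i)** If $w$ is a prefix of $w'$, then $P(w')\subseteq\operatorname{conv}P(w)$. Indeed, each coset of $E_{w'}$ is a disjoint union of cosets of $E_w$.

**(ii)** If $A$ is full and $w$ is not a prefix of $A$, then $p(E_A)\le1/q$ for all $p\in P(w)$. To see this, note that $E_A$ is the graph of a linear map. It therefore omits $(b_i,a_i)$ at any position where $w$ and $A$ differ. Hence $E_w\cap E_A$ is a proper subspace of $E_w$. A coset of $E_w$ meets $E_A$ in at most one coset of this subspace.

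List the $T=q^{d^2}$ full words in lexicographic order as $A_1,\dots,A_T$. Call a word *$t$-complete* if all its full extensions are among $A_1,\dots,A_t$. Let $D_t$ be the set of $t$-complete words with no $t$-complete proper prefix, and set
$$P_t=\bigcup_{w\in D_t}P(w).$$

*Size.* The set $D_T$ contains only the empty word, so $|P_T|=q^{2d}$. Now let $t<T$, and let $w\in D_t$ have length $k\ge1$. Consider the prefix of $w$ of length $k-1$. Its full extensions form an interval containing an index at most $t$ and an index greater than $t$. It is therefore a prefix of $A_{t+1}$. So $D_t$ has at most $q^d$ words of each length, and
$$|P_t|\le\sum_{k=1}^dq^d\,q^{2d-k}\le q^{3d}.$$

*Nesting.* Every word of $D_t$ is $(t+1)$-complete, so it has a prefix in $D_{t+1}$. By (i), $\operatorname{conv}P_t\subseteq\operatorname{conv}P_{t+1}$.

*Gap.* Let $r$ be the indicator of $E_{A_{t+1}}$. Some prefix $w$ of $A_{t+1}$ lies in $D_{t+1}$, and the uniform distribution on $E_w$ has value 1. No word of $D_t$ is a prefix of $A_{t+1}$. By (ii), $\operatorname{val}_{P_t}(r)\le1/q$.

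Thus $P_1,\dots,P_T$ is the required ladder. For fixed $\delta$, take a prime $q\ge1/(1-\delta)$ and $d=\lfloor\frac13\log_qK\rfloor$. This gives length $K^{\Omega(\log K)}$. ∎

### C.2 Upper bound

We use Theorem 3.4(a), whose proof does not depend on this section.

Given a ladder, write $\mathcal Z_T=(v_1,\dots,v_K)$. Let $\widetilde{\mathcal Z}_T$ be the list of point masses on $\{1,\dots,K\}$. For $t=T-1,\dots,1$, express each member of $\mathcal Z_t$ as a mixture of the members of $\mathcal Z_{t+1}$. Apply the same weights to $\widetilde{\mathcal Z}_{t+1}$ to define $\widetilde{\mathcal Z}_t$.

The new hulls are nested, and the linear map $\mathbf e_i\mapsto v_i$ sends $\widetilde{\mathcal Z}_t$ to $\mathcal Z_t$. For a task $r$, the reward $\tilde r(i)=\langle v_i,r\rangle$ varies by at most 1 and gives the same values. So the new lists form a $(K,\delta)$-ladder on $K$ states with unit cost.

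GSEP lies in $[0,1]$ and rises by at least $\sigma$ at each step. Hence $T-1\le1/\sigma$, where $\sigma$ is taken with $n=K$. ∎

## D Proof of Theorem 3.2

Choose a prime $q$ with $\gamma(1-1/q)\ge\delta$. Let $d$ be the largest integer with $3q^{3d}\le n$. Take the ladder $P_1,\dots,P_T$ of Appendix C.1, with each list padded by repetitions to length $k=q^{3d}$. Then $T=q^{d^2}=n^{\Omega(\log n)}$. Below, we add unreachable states and repeated skills as needed to reach exactly $n$ of each.

**Part (b).** The lists $\bar P_t$ and $\bar P_{t+1}$ are both feasible in $\mathcal M[P_{t+1}]$, and $\bar P_t\prec_\delta\bar P_{t+1}$. The resolution is therefore at most $1/(T-1)$.

**Part (c).** Let $f_t$ be the supremum of $F$ in $\mathcal M[P_t]$. The polytopes are nested, so $0\le f_1\le\dots\le f_T\le1$. For some $t$,
$$f_{t+1}-f_t\le\frac1{T-1}.$$
Choose skills and a prior in $\mathcal M[P_t]$ with score at least $f_t-1/(T-1)$. The same distributions are feasible in $\mathcal M[P_{t+1}]$. There they are within $2/(T-1)$ of optimal and have regret at least $\delta$.

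**Part (a).** We close the ladder into a cycle. One copy of it climbs in large steps while a second copy fades in very small steps.

Take disjoint copies $\Omega_1,\Omega_2$ of $\Omega$ and an extra state $\bot$. Let $P_0$ consist of $k$ copies of $\mathbf e_\bot$. For $i\in\{1,2\}$, $0\le t\le T$ and $\lambda\in[0,1]$, define a list $Y_i(t,\lambda)$ with two blocks of length $k$ and one final entry:

- block $i$ is $P_t$, placed on $\Omega_i$ when $t\ge1$;
- block $3-i$ consists of $\lambda p+(1-\lambda)\mathbf e_\bot$, for $p$ in the copy of $P_T$ on $\Omega_{3-i}$;
- the final entry is $\mathbf e_\bot$.

We apply $p\mapsto\bar p$ to all these lists and keep the same names. Any two of them are feasible in a common one-step MDP. For $t<T$,
$$Y_i(t,\lambda)\prec_\delta Y_i(t+1,\lambda).$$
The gap is witnessed by the ladder's indicator reward on $\Omega_i$, or by the indicator of $\Omega_i$ when $t=0$. Also, $Y_i(T,0)=Y_{3-i}(0,1)$.

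Put $U_{i,t}=Y_i(t,1-t/T)$. Since $U_{i,T}=U_{3-i,0}$, the steps $U_{i,t}\to U_{i,t+1}$ form a cycle of length $2T$.

For a list $U$, let $X_U$ be the random output of the metric, and fix a median of $X_U$. Choose $U=U_{i,t}$ with $t<T$ whose median $\mu$ is the largest on the cycle. Let $U^+=U_{i,t+1}$. By independence,
$$\Pr[X_{U^+}\le X_U]\ge\Pr[X_{U^+}\le\mu]\,\Pr[X_U\ge\mu]\ge\tfrac14.$$

Now let $U'=Y_i(t+1,1-t/T)$, so that $U\prec_\delta U'$. Corresponding entries of $U'$ and $U^+$ differ by at most $1/T$ in total variation. Couple the runs on these two lists, using the same internal randomness and an optimal coupling for each draw. Their outputs differ with probability at most $N/T$. Therefore
$$0.9\le\Pr[X_{U'}>X_U]\le\tfrac34+\frac NT,$$
and $N\ge0.15\,T$. ∎

## E Proofs for iterative skill learning

### E.1 Proof of Theorem 3.3(a)

**Lemma E.1.** *The function $J$ takes values in $[0,\beta]$ and is 1-Lipschitz for $W$. For every mixture $p=\sum_j\lambda_jv_j$,*
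$$J(p)\le\sum_j\lambda_jJ(v_j)-\frac{2\beta}{\log n}\sum_j\lambda_j\big(W(v_j,p)-2\beta\big)_+^2 .$$

*Proof.* Choosing $y=p$ shows that $0\le J\le\beta$. A minimum of 1-Lipschitz functions is 1-Lipschitz.

Let $y_j$ attain the minimum in $J(v_j)$, and put $y=\sum_j\lambda_jy_j$. Then $W(v_j,y_j)\le\beta$. By convexity of $W$,
$$W(p,y)\le\sum_j\lambda_jW(v_j,y_j)\le\beta.$$
We also have the identity
$$D_{\rm KL}(y\|\upsilon)=\sum_j\lambda_jD_{\rm KL}(y_j\|\upsilon)-\sum_j\lambda_jD_{\rm KL}(y_j\|y).$$
Pinsker's inequality, the bound $W\le\mathrm{TV}$ and the triangle inequality give
$$D_{\rm KL}(y_j\|y)\ge2W(y_j,y)^2\ge2\big(W(v_j,p)-2\beta\big)_+^2.$$
Substituting $y$ into the definition of $J(p)$ proves the claim. ∎

Let $B\subseteq\mathcal C$ have at most $K$ points and regret at most $\varepsilon$. We first show that each $x_i$ is within $\rho=\varepsilon+3\beta$ of a point of $B$.

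Write $G$ for $G(\cdot\mid x_{<i})$, and $G^*$ for its maximum on $\mathcal C$. By (1), some mixture $p=\sum_j\lambda_jv_j$ of points of $B$ satisfies $W(p,x_i)\le\varepsilon$. Since $G$ is 2-Lipschitz,
$$G(p)\ge G^*-\tau-2\varepsilon\ge G^*-\theta.$$
The distance term in $G$ is convex, so Lemma E.1 gives
$$G(p)\le G^*-\frac{2\beta}{\log n}\sum_j\lambda_j\big(W(v_j,p)-2\beta\big)_+^2.$$
The last sum is thus at most $\beta^2$. Hence some $v_j$ has $W(v_j,p)\le3\beta$, and so $W(v_j,x_i)\le\rho$.

Assign such a point of $B$ to each $x_i$. If the $K$ assigned points are distinct, they exhaust $B$, and the regret is at most $\varepsilon+\rho$.

Otherwise, two indices $i<j$ share a point, and $W(x_i,x_j)\le2\rho$. Then
$$\operatorname{Reg}_{\mathcal C}(x_{<j})\le\max_{p\in\mathcal C}G(p\mid x_{<j})\le G(x_j\mid x_{<j})+\tau\le2\rho+\beta+\tau.$$
In both cases the regret is at most $7\beta+2\varepsilon+\tau\le7\beta+\theta\le8\beta$. ∎

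### E.2 Proof of Theorem 3.3(b)

Let $\Omega=\{1,2,3\}^d$. A *$k$-box* is a product set whose first $k$ factors have size 2 and whose other factors have size 1. There are $3^d$ such boxes for each $k=0,\dots,d$. Let $R_k$ list their uniform distributions. Then $R_{k+1}\subseteq\operatorname{conv}R_k$.

Let $g_k$ be the supremum of $G_1$ in $\mathcal M[R_k]$. Some $k<d$ has $g_k-g_{k+1}\le1/d$. So there is $p_1\in\operatorname{conv}R_{k+1}$ such that $x_1=\bar p_1$ is within $2/d$ of optimal in $\mathcal M[R_k]$.

Say that a distribution *serves* a $k$-box if it gives that box mass above $3/4$. The uniform distribution on any other $k$-box gives it mass at most $1/2$. In particular, all $K$ members of $R_k$ are vertices. A mixture of $R_k$ that serves a box must put weight above $1/2$ on that box's uniform distribution, so it serves at most one box.

Every member of $R_{k+1}$ gives every $k$-box mass at most $1/2$. Hence $p_1$ serves no box, and the other $K-1$ skills leave some box unserved. Its indicator is a task with regret at least $\gamma/4$. ∎

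### E.3 Example where approximate PWSEP fails

Let $q$ be a large prime, let $\Omega=\mathbb F_q^2$, and let the actions be all point masses on $\Omega$. Then $n=q^2+1$. Consider the uniform distributions on the graphs of polynomials of degree at most $\sqrt q$. There are at least $q^{\sqrt q}$ of them.

Two such graphs share at most $\sqrt q$ of their $q$ points. Each corresponding skill is therefore at distance at least $\gamma(1-q^{-1/2})$ from the hull of all the others. No distance exceeds $\gamma$, so each is within $q^{-1/2}$ of optimal for a round of PWSEP.

The initial round maximizes the distance from a given skill. One of the $q$ disjoint constant graphs is within $1/q$ of optimal for that round.

PWSEP may therefore select all these skills. Their regret for the indicator of any single state of $\Omega$ is $\gamma(1-1/q)$.

## F Proofs for GSEP

### F.1 Proof of Theorem 3.4

The bound on $\sigma$ follows from $L\le550\,\delta^{-3}\log n+2\le553\,\delta^{-3}\log n$.

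Write $S_u(x)$ for the sum in Definition 3.5, and $F_u(\mathcal Z)$ for its maximum over $(\operatorname{conv}\mathcal Z)^K$. The values of $S_u$ are integer multiples of $\sigma$ in $(0,1)$, so the maximum is attained. The function $u\mapsto F_u(\mathcal Z)$ is nondecreasing, hence integrable.

**Part (a).** Fix $u$. The grades of a tuple form a nonincreasing sequence of length $K$. On such sequences, $S_u$ is strictly increasing in lexicographic order, because one term of grade $\ell+1$ exceeds $K$ terms of grade at most $\ell$.

Let $x$ maximize $S_u$ over $(\operatorname{conv}\mathcal Z')^K$, and put
$$m_i=\max_{p\in\operatorname{conv}\mathcal Z'}G(p\mid x_{<i}).$$
The sequence $m_i$ is nonincreasing. We show by induction that
$$\ell_i^u(x)=\lfloor u+m_i/\theta\rfloor.\tag{2}$$
The inequality $\le$ is immediate. For the other direction, replace $x_i$ by a point attaining $m_i$. The earlier grades do not change. By the induction hypothesis, they are all at least the right side of (2). The new $i$th grade therefore equals the right side of (2). Lexicographic maximality of $x$ now gives (2).

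It follows from (2) that $G(x_i\mid x_{<i})>m_i-\theta$ for all $i$. Apply Theorem 3.3(a) to $\operatorname{conv}\mathcal Z'$, with $\varepsilon=0$ and $\tau=\theta$. Every maximizer $x$ has regret at most $0.8\,\delta$ in this polytope.

If $\mathcal Z\prec_\delta\mathcal Z'$, then every tuple from $\operatorname{conv}\mathcal Z$ lies in $\operatorname{conv}\mathcal Z'$ and has regret at least $\delta$ there. No such tuple is a maximizer. Hence $F_u(\mathcal Z')\ge F_u(\mathcal Z)+\sigma$. Integrating over $u$ proves (a).

**Part (b).** Let $\widetilde{\mathcal Z}$ be the moved list, and put $a=3\rho/\theta$. We may assume $a<1$.

Given a tuple $x$ from $\operatorname{conv}\mathcal Z$, use the same mixture weights to form a tuple $\tilde x$ from $\operatorname{conv}\widetilde{\mathcal Z}$. Then $W(x_i,\tilde x_i)\le\rho$ for all $i$. Each distance term changes by at most $2\rho$, and each value of $J$ by at most $\rho$.

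Consequently $F_u(\widetilde{\mathcal Z})\ge F_{u-a}(\mathcal Z)$ for $u\in[a,1]$, and
$$\mathrm{GSEP}(\widetilde{\mathcal Z})\ge\int_0^{1-a}F_u(\mathcal Z)\,du\ge\mathrm{GSEP}(\mathcal Z)-a.$$
The reverse inequality follows by symmetry.

**Part (c).** The empirical distribution $\hat p$ of $N_0$ samples from $p$ satisfies
$$\mathbb E\,W(\hat p,p)\le\tfrac12\sum_s\sqrt{p(s)/N_0}\le\tfrac12\sqrt{n/N_0}.$$
By (b), the expected error in GSEP is at most $\frac{3K}{2\theta}\sqrt{n/N_0}$. For the stated sample size this is at most $\sigma/40$. By Markov's inequality, the error is below $\sigma/2$ with probability at least $0.95$. Both scores are this accurate with probability at least $0.9$, and then (a) gives the correct order. ∎

### F.2 Benchmarks have exponentially small resolution

Let $|\Omega|=4k$, and let $A\subseteq\Omega$ be a uniformly random subset of size $2k$. Put
$$P_A=\{\tfrac12(\mathbf e_a+\mathbf e_b):a\in A,\ b\notin A\}.$$
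Let $P'_A$ be $P_A$ together with the uniform distribution on $A$. The indicator of $A$ shows that $\bar P_A\prec_{\gamma/2}\bar P'_A$.

Fix a reward $r$, and sort $\Omega$ by decreasing reward, breaking ties in a fixed way. The extra skill helps only if the average of $r$ on $A$ exceeds $\frac12(\max_Ar+\max_{\Omega\setminus A}r)$. In that case, more than half the states of $A$ have reward above $\max_{\Omega\setminus A}r$. The first $k$ states in the sorted order then all lie in $A$, which has probability at most $2^{-k}$.

Averaging over $r\sim\nu$, we find a set $A$ for which the two benchmark scores differ by at most $2^{-k}$. ∎

## G Proof of Theorem 3.5

Let $\Omega_1=\{1,\dots,m\}\times\{0,1\}$. Let $\Omega_2$ be a disjoint set of size $M+1$, with uniform distribution $\eta$. For $a\in\Delta(\Omega_1)$ and $b\in\Delta(\Omega_2)$, write
$$[a,b]=(1-\gamma)\mathbf e_{s_0}+\gamma\Big((1-\varepsilon)a+\varepsilon\,\frac{b+\eta}2\Big).$$
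These distributions form the polytope $\mathcal D$ of a one-step MDP. Let $\mathcal Z=([a_i,b_i])_{i\le M}$ maximize $F$ there.

Each $b_i$ has at most one coordinate above $1/2$. So some $j\in\Omega_2$ satisfies $b_i(j)\le1/2$ for all $i$.

By the Gilbert–Varshamov bound, there are at least $e^{m/8}$ binary words of length $m$ at pairwise Hamming distance at least $m/4$. The uniform distributions on their graphs in $\Omega_1$ are at pairwise total variation distance at least $1/4$. Since $M<e^{m/8}$, one of them, say $p$, is at distance at least $1/8$ from every $a_i$.

Consider the one-step MDP with polytope
$$\mathcal C=\operatorname{conv}\Big(\{[a,b]:b(j)\le\tfrac12\}\cup\{[p,\mathbf e_j]\}\Big).$$
Since $\mathcal Z\subseteq\mathcal C\subseteq\mathcal D$, the set $\mathcal Z$ also maximizes $F$ in $\mathcal C$.

The point $[p,\mathbf e_j]$ is a vertex of $\mathcal C$, because it uniquely maximizes the mass of state $j$. Its total variation distance from each skill is at least $\gamma(1-\varepsilon)/8\ge\gamma/16$. Pinsker's inequality gives $\mathrm{WAC}(\mathcal Z)\ge\gamma^2/128$.

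Every vertex of $\mathcal C$ has the form $[a,b]$, where $a$ is a point mass or $a=p$. The $2m+1$ corresponding skills $[a,\eta]$ are feasible, and
$$D_{\rm KL}\big([a,\eta]\,\|\,[a,b]\big)\le\gamma\varepsilon\log2\le\varepsilon.$$
These skills therefore have $\mathrm{WAC}\le\varepsilon$. ∎
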